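# A Geometric-Mean Threshold for Convergent Learning in $n$-Player Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent that follows its regularized policy gradient climbs one objective, while several agents doing so in a Markov game may cycle forever. Zhu, Zhao, Zhao and Li (2021) proved that their score dynamics converge in every $\mu$-hypomonotone Markov game with finitely many fixed points, provided the entropic parameter satisfies $\epsilon>2\mu$. We show that the same dynamics can converge when $\epsilon$ is an arbitrarily small fraction of $\mu$, in games with several equilibria and no potential. Suppose the weighted advantage has sensitivity $L_1$ along one direction and $L_2\le L_1/2$ along the others. Then every trajectory converges as soon as $\epsilon>\frac12\sqrt{L_1L_2}$. This threshold is sharp for every such pair: below it, some game has an attracting cycle. When the strong interaction comes from a potential of one aggregate, we obtain a threshold that is independent of its strength. Both results also hold almost surely for noisy discrete-time learning.

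## 1 Introduction

Markov games (MGs) model several players who jointly control a Markov chain and collect individual rewards. They include Markov decision processes, which have one player, and normal-form games (NFGs), which have one state. A basic question is whether players who watch only their own performance will settle at an equilibrium.

Zhu et al. (2021) studied this question for a *continuous-time learning dynamics* (CTLD). Each player averages its visitation-weighted advantages into a score and plays the soft-max of that score at temperature $\epsilon$. Their main theorem assumes that the game is $\mu$-hypomonotone, that the fixed points are finite in number, and that $\epsilon>2\mu$. It concludes that the scores converge, and that the limit is a Nash distribution if payoffs are individually concave.

A high temperature gives a poor approximation of Nash equilibrium, so the size of the threshold matters. Hypomonotonicity charges the players for the worst direction in the game. One strong effect, such as an incentive to conform, then forces a temperature so high that only one equilibrium survives. But a single direction cannot sustain an oscillation without feedback from the others. We quantify this observation and leave the learning rule unchanged. There are three contributions.

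- CTLD converges above a **geometric mean** of the strongest sensitivity and the remaining ones. The threshold is sharp whenever the two differ by a factor of at least two. It can be smaller than the hypomonotone and area-contraction thresholds by an unbounded factor.
- For games near an aggregative potential game, we give a threshold that is **independent of the potential**, however large it makes $\mu$.
- Finiteness of the fixed points becomes a conclusion instead of an assumption, and convergence extends to the stochastic discrete-time scheme.

## 2 Related work

Discounted score dynamics were first analyzed in NFGs, for zero-sum and partnership games by Leslie and Collins (2005) and for potential games by Coucheney, Gaujal and Mertikopoulos (2015). Gao and Pavel (2021) proved convergence for $\epsilon>\mu$. They later obtained exponential rates under hypomonotonicity relative to the regularizer (Gao and Pavel 2022). With the optimal convexity constant of entropy, their argument gives $\epsilon>\mu/2$. We include that case for completeness and claim no novelty for it.

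Hussain, Belardinelli and Piliouras (2023) treated weighted monotone games. Wang (2026) identified $\epsilon>s_1/2$ as the sharp threshold for a unique, globally stable fixed point of affine logit systems, where $s_1$ is the top singular value of the projected interaction matrix. All of these temperature conditions force uniqueness. In MGs, other last-iterate results rely on zero-sum structure (Cen et al. 2022; Ma 2026).

The closest results that allow several equilibria without a potential come from area contraction. If the two largest eigenvalues of the symmetrized Jacobian have a negative sum everywhere, then bounded solutions converge (Smith 1986; Li and Muldowney 1995). Ofir, Ovseevich and Margaliot (2022, Corollary 2) applied this theory to Hopfield networks, which include CTLD for binary games with pairwise interactions. In our notation their condition is $\epsilon>\frac12\sqrt{(s_1^2+s_2^2)/2}$. A direct use of Smith's theorem gives $\epsilon>(s_1+s_2)/4$. Both thresholds are linear in $s_1$, whereas ours grows as $\sqrt{s_1}$ and covers flows that expand area. Dominance theory (Forni and Sepulchre 2019) also allows several equilibria. It requires an invariant cone, which our hypotheses do not provide.

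Our Lyapunov functions combine an integral along a curve of partial equilibria with a quadratic residual. This design comes from Lur'e–Popov theory and singular perturbations (Saberi and Khalil 1984). The aggregative case is also related to Angeli's (2006) counterclockwise systems. The sharp constant comes from the particular parametrization of the curve in Appendix B.

## 3 Background and terminology

An MG has players $1,\dots,n$, a finite state set $\mathcal S$, finite action sets $\mathcal A^i$, rewards, a transition kernel, a discount $\gamma\in(0,1)$, and an initial distribution $\rho_0$. Let $\Pi$ be the set of stationary policy profiles. For $\pi\in\Pi$, write $u^i(\pi)$ for player $i$'s expected discounted return and $A^i_\pi(s,a)$ for its advantage. Put $\rho_\pi(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s)$. The *weighted advantage* is
$$[w^i(\pi)](s,a)=\rho_\pi(s)A^i_\pi(s,a),\qquad w=(w^i)_i .$$
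It is a rational function without poles on $\Pi$, so it is analytic, bounded and Lipschitz there.

**Lemma 1** (Kakade and Langford 2002). *If $\pi_\dagger$ differs from $\pi$ only in player $i$'s policy, then*
$$u^i(\pi_\dagger)-u^i(\pi)=\sum_s\rho_{\pi_\dagger}(s)\sum_a\pi^i_\dagger(s,a)A^i_\pi(s,a).$$

Arrays indexed by $(i,s,a)$ carry the Euclidean inner product. A *row* is the part of an array with $(i,s)$ fixed. Let $\mathcal T$ be the space of arrays whose rows sum to zero, and assume $\mathcal T\ne\{0\}$. Let $P$ be the orthogonal projection onto $\mathcal T$. By Lemma 1, $Pw^i$ is the gradient of $u^i$ in $\pi^i$. We write $\operatorname{sp}(v)$ for the largest difference between two entries in the same row of $v$.

The regularized payoff is
$$U^i(\pi)=u^i(\pi)-\epsilon\sum_{s,a}\pi^i(s,a)\log\pi^i(s,a).$$
A *Nash distribution* is a profile at which every $\pi^i$ maximizes $U^i(\cdot,\pi^{-i})$. It is *local* if these are local maxima. Finally,
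$$\mathrm{NashConv}(\pi)=\sum_i\Big[\max_{\pi^i_\dagger}u^i(\pi^i_\dagger,\pi^{-i})-u^i(\pi)\Big].$$

## 4 Convergent continuous-time learning beyond hypomonotonicity

### 4.1 Continuous-time learning dynamics

In the scheme of Zhu et al., each player updates its score, maps the score to a policy, and plays that policy. For $\eta,\epsilon>0$, the resulting system is
$$\dot y_t=\eta\big(w(\pi_t)-y_t\big),\qquad \pi_t=\sigma(y_t),\qquad [\sigma^i(y)](s,a)=\frac{e^{y^i(s,a)/\epsilon}}{\sum_b e^{y^i(s,b)/\epsilon}} .\tag{CTLD}$$
A *fixed point* is a solution of $\bar y=w(\sigma(\bar y))$. One exists by Brouwer's theorem.

### 4.2 Convergence to Nash distribution

We first record what a fixed point means for the game. All proofs are in the appendices.

**Proposition 1.** *Let $\bar y$ be a fixed point and $\bar\pi=\sigma(\bar y)$.*

1. *If $u^i(\pi^i,\bar\pi^{-i})-\epsilon\|\pi^i\|^2$ is concave in $\pi^i$ for every $i$, then $\bar\pi$ is a Nash distribution. If it is concave near $\bar\pi^i$, then $\bar\pi$ is a local Nash distribution.*
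2. *If $\rho_0$ has full support, then, with no concavity assumption,*
$$\mathrm{NashConv}(\bar\pi)\le\frac{\epsilon\sum_i\log|\mathcal A^i|}{(1-\gamma)\min_s\rho_0(s)}.$$

Below, $\Delta$ denotes the difference of a quantity at two points. A game is *$\mu$-hypomonotone* if $\langle\Delta w,\Delta\pi\rangle\le\mu\|\Delta\pi\|^2$ for all pairs of profiles. The next two definitions single out one direction.

**Definition 1** (Two-scale Lipschitz bound). For $L_1,L_2>0$, a game is *$(L_1,L_2)$-Lipschitz* if there is a unit vector $e\in\mathcal T$ such that, for all pairs of profiles,
$$\frac{\langle e,\Delta w\rangle^2}{L_1^2}+\frac{\|P_\perp\Delta w\|^2}{L_2^2}\le\|\Delta\pi\|^2 .$$
Here $P_\perp$ is the orthogonal projection onto $\mathcal T\cap e^\perp$.

**Definition 2** (Near aggregativity). For $L>0$ and $R\ge0$, a game is *$(L,R)$-nearly aggregative* if
$$Pw(\pi)=\Phi'(\langle e,\pi\rangle)\,e+g(\pi),$$
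where $e\in\mathcal T$ is a unit vector, $\Phi:\mathbb R\to\mathbb R$ is analytic, $g$ is $L$-Lipschitz, and $\operatorname{sp}(\Delta g)\le R$ for all pairs of profiles. No bound or sign condition is placed on $\Phi$ or its derivatives.

**Theorem 1.** *Consider a Markov game and CTLD. Suppose at least one of the following holds:*

- *(a) the game is $\mu$-hypomonotone and $\epsilon>\mu/2$;*
- *(b) the game is $(L_1,L_2)$-Lipschitz with $L_1\ge2L_2$, and $\epsilon>\frac12\sqrt{L_1L_2}$;*
- *(c) the game is $(L,R)$-nearly aggregative and $\epsilon>\frac32L\exp\!\big(\frac{R}{2\epsilon}\big)$.*

*Then:*

1. *There are finitely many fixed points, and from every initial score $y_t$ converges to one of them.*
2. *The limiting policy is a Nash distribution, or a local one, under the corresponding condition of Proposition 1. These conditions are weaker than individual concavity and local individual concavity. Under (a), the global condition holds automatically.*
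3. *Under (b), with $W=\max\{\|Py_0\|,\max_\pi\|Pw(\pi)\|\}$,*
$$\int_0^\infty\big\|P\big(w(\pi_t)-\epsilon\log\pi_t\big)\big\|^2dt\le\frac{10\,(L_1/L_2)\,W^2}{\eta\,\big(1-L_1L_2/(4\epsilon^2)\big)} .$$

Case (a) contains Theorem 2 of Zhu et al. Cases (b) and (c) are the new results. The integrand in part 3 is the squared norm of the players' regularized gradients, so its minimum over $[0,t]$ is $O(1/t)$. Condition (c) holds in particular when $\epsilon\ge\max\{R,\frac52L\}$.

The constant in (b) cannot be lowered.

**Theorem 2.** *Let $L_1\ge L_2>0$ and $0<\epsilon<\frac12\sqrt{L_1L_2}$. There is an individually concave $(L_1,L_2)$-Lipschitz game in which CTLD has an asymptotically stable periodic orbit with nonconstant policies.*

Thus, for $L_1\ge2L_2$, the critical temperature for convergence in all $(L_1,L_2)$-Lipschitz games is exactly $\frac12\sqrt{L_1L_2}$. Like hypomonotonicity, Definition 1 applies to every game for suitable constants.

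**Proposition 2.** *If $\langle e,w\rangle$ is $K_1$-Lipschitz and $P_\perp w$ is $K_2$-Lipschitz, with $K_1,K_2>0$, then the game is $(\sqrt2K_1,\sqrt2K_2)$-Lipschitz. In particular, every MG is $(L_1,L_2)$-Lipschitz for some $L_1\ge2L_2$. If $Pw$ is affine and its linear part on $\mathcal T$ has singular values $s_1\ge s_2\ge\cdots$, then any positive $L_1\ge s_1$ and $L_2\ge s_2$ are admissible.*

For pairwise interactions with $s_1\ge2s_2$, the threshold is therefore $\frac12\sqrt{s_1s_2}$.

## 5 Discrete-time learning

With sampled advantages, the scores follow
$$y_{l+1}=y_l+\alpha_l\eta(\hat w_l-y_l),\qquad\pi_l=\sigma(y_l).\tag{DTLD}$$

**Theorem 3.** *Suppose that, conditionally on the past, $\hat w_l$ has mean $w(\pi_l)$, and that $\sup_l\mathbb E\|\hat w_l-w(\pi_l)\|^2<\infty$. Let $\alpha_l>0$ be deterministic, with $\sum\alpha_l=\infty$ and $\sum\alpha_l^2<\infty$. Under any of (a), (b) and (c), $y_l$ converges almost surely to a fixed point.*

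This extends Theorem 3 of Zhu et al. to the new regimes, and Proposition 1 describes the limit.

## 6 Examples

### 6.1 Conformity in a large population

Take any $n$-player MG with actions $\pm1$ that starts at a state $s_0$ and never returns to it. Assume that its projected weighted advantage is $1$-Lipschitz and satisfies $\operatorname{sp}(\Delta w)\le2$. Rewards and transitions are otherwise arbitrary. For $2\le G\le n$, add to player $i$'s reward at $s_0$ the bonus
$$\frac{G}{2n}\,a^i\sum_{j\ne i}a^j .$$

Let $e_i$ be the unit vector $(1,-1)/\sqrt2$ in row $(i,s_0)$, and let $e=n^{-1/2}\sum_ie_i$. The bonus adds
$$G\langle e,\pi\rangle e-\frac Gn\sum_i\langle e_i,\pi\rangle e_i$$
to $Pw$. The new game is therefore $(2,4)$-nearly aggregative, with $\Phi(M)=GM^2/2$. By Proposition 2, it is also $(\sqrt2(G+2),2\sqrt2)$-Lipschitz. Moving along $e$ shows that both $\mu$ and the top singular value are at least $G-2$. The criteria compare as follows.

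| Criterion | Threshold for $\epsilon$ |
|---|---|
| Zhu et al., $2\mu$ | at least $2(G-2)$ |
| Hypomonotonicity, $\mu/2$ | at least $(G-2)/2$ |
| Area contraction, $(s_1+s_2)/4$ | at least $(G-2)/4$ |
| Theorem 1(b) | at most $\sqrt{G+2}$ |
| Theorem 1(c) | at most $5$ |

The bonus is linear in each player's own policy. Hence, for $\epsilon\ge1/2$, every fixed point gives a Nash distribution by Proposition 1.

### 6.2 Several equilibria and area expansion

As a base game, let player $i$ receive $a^i(a^{i-1}-a^{i+1})/4$ at $s_0$, with indices modulo $n$, and nothing afterwards. Take $\epsilon=5$, $\eta=1$ and $22<G\le n$.

The Jacobian of $Pw$ is not symmetric, so the game has no exact potential. There are at least three Nash distributions. Their common mean action $x$ solves $x=\tanh((G-G/n)x/10)$.

At the uniform one, the linearization of CTLD has the eigenvalue $(G-G/n)/10-1$ and other eigenvalues with real part $-1-G/(10n)$. The sum of these two numbers is positive. The flow therefore contracts neither length nor area near this point, in any metric. Nevertheless, every trajectory converges by Theorem 1(c).

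## 7 Conclusion

When one direction of interaction dominates, the temperature needed for convergence grows only as the square root of its strength. If that interaction comes from an aggregative potential, the temperature need not grow at all.

Some questions remain open. Conditions (b) and (c) supplement hypomonotonicity but do not contain it, since (a) tolerates arbitrarily strong zero-sum interactions. For $L_2<L_1<2L_2$, Theorem 2 and Smith's theorem place the critical temperature between $\frac12\sqrt{L_1L_2}$ and $\frac14(L_1+L_2)$. These differ by less than 7%, and we have not closed the gap. We also do not know whether (c) needs its dependence on $R$.

## Appendix A: Preliminaries

Dividing rewards, scores and temperature by $2\epsilon$ leaves the policies unchanged and divides $\mu,L_1,L_2,L,R,W$ by $2\epsilon$. The rate $\eta$ can be absorbed into time or into the step sizes. **Throughout the appendices we therefore take $\epsilon=1/2$ and $\eta=1$.** The three conditions become
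$$\text{(a) }\ \mu<1,\qquad\text{(b) }\ L_1L_2<1,\ L_1\ge2L_2,\qquad\text{(c) }\ 3L\exp(R)<1 .$$

We use the following standard properties of the soft-max.

**Lemma 2.** *The matrix $H(y)=D\sigma(y)$ is symmetric and positive definite on $\mathcal T$, and $0\preceq H(y)\preceq I$. Consequently $\|\Delta\sigma\|^2\le\langle\Delta\sigma,\Delta y\rangle$, and $\sigma$ is $1$-Lipschitz and injective on $\mathcal T$. If $\operatorname{sp}(\zeta)\le R$, then $H(y+\zeta)\preceq\exp(2R)H(y)$.*

*Proof.* We have $\langle v,H(y)v\rangle=2\sum_{i,s}\operatorname{Var}_{\pi^i(s,\cdot)}v^i(s,\cdot)$, where $\pi=\sigma(y)$. The variance of a row vanishes only if the row is constant. It is at most a quarter of the row's squared range, hence at most half its squared norm. This proves the first sentence. The consequences follow from $\Delta\sigma=\bar H\Delta y$, where $\bar H$ is the average of $H$ along the segment.

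Adding $\zeta$ multiplies each probability by at most $\exp(2R)$. The last claim then follows from $\operatorname{Var}v=\min_c\mathbb E(v-c)^2$. ∎

**Lemma 3.** *Let $N$ be a bounded Lipschitz map of a Euclidean space into itself, with finitely many fixed points. Suppose a continuous function decreases strictly along every nonconstant solution of $\dot x=N(x)-x$ that is bounded on all of $\mathbb R$. Then every solution converges to a fixed point. The same holds almost surely for*
$$x_{l+1}=x_l+\alpha_l\big(N(x_l)-x_l+\xi_l\big),$$
*where $\alpha_l$ is as in Theorem 3 and the $\xi_l$ are martingale differences bounded in $L^2$.*

*Proof.* Solutions are bounded in forward time because $N$ is bounded. For the recursion, martingale convergence shows that $S_l=\sum_{j\ge l}\alpha_j\xi_j$ exists and tends to zero almost surely. The sequence $\tilde x_l=x_l+S_l$ satisfies
$$\tilde x_{l+1}=(1-\alpha_l)\tilde x_l+\alpha_l\big(N(x_l)+S_l\big),\tag{1}$$
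so it is bounded almost surely, and so is $x_l$.

By Benaïm (1999, Propositions 4.1 and 4.2, Theorem 5.7), the limit set in either case is compact, connected, invariant and internally chain transitive. His Proposition 6.4 states that such a set consists of rest points if there is a strict Lyapunov function whose values at rest points have empty interior. Apply it to the flow restricted to the limit set. The limit set is then finite and connected, hence a single point. ∎

**Proof of Proposition 1.** Since $\bar y-\epsilon\log\bar\pi$ has constant rows, $P(w(\bar\pi)-\epsilon\log\bar\pi)=0$. So each $\bar\pi^i$ is a stationary point of $U^i(\cdot,\bar\pi^{-i})$.

Lemma 2 gives $\langle\Delta\pi,\epsilon\Delta\log\pi\rangle\ge2\epsilon\|\Delta\pi\|^2$. Hence $\epsilon\sum\pi^i\log\pi^i-\epsilon\|\pi^i\|^2$ is convex in $\pi^i$. Under the hypothesis of part 1, $U^i$ is therefore concave, globally or locally, and its stationary point is a maximum.

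For part 2, the identity $\sum_a\bar\pi^i(s,a)[w^i(\bar\pi)](s,a)=0$ determines the row constant:
$$[w^i(\bar\pi)](s,a)=\epsilon\log\bar\pi^i(s,a)-\epsilon\sum_b\bar\pi^i(s,b)\log\bar\pi^i(s,b)\le\epsilon\log|\mathcal A^i| .$$
Divide by $\rho_{\bar\pi}(s)\ge\rho_0(s)$ and apply Lemma 1, using $\sum_s\rho_{\pi_\dagger}(s)=1/(1-\gamma)$. ∎

**Proof of Proposition 2.** In the first claim, each term in Definition 1 is at most $\|\Delta\pi\|^2/2$. The second follows because $w$ is Lipschitz and $L_1$ may be enlarged.

For the third, write the linear part as $\sum_js_je_jf_j^\top$ with orthonormal bases $(e_j)$ and $(f_j)$, and take $e=e_1$. The left side in Definition 1 is then at most $\sum_j\langle f_j,\Delta\pi\rangle^2=\|\Delta\pi\|^2$. ∎

## Appendix B: Proof of Theorem 1

Since $\sigma(y)=\sigma(Py)$, the projected score obeys the closed equation
$$\dot y=F(y)-y,\qquad F=P\circ w\circ\sigma:\mathcal T\to\mathcal T.\tag{2}$$
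The map $F$ is analytic, bounded and Lipschitz. Its fixed points correspond bijectively to those of CTLD. The remaining component of the score is an exponential average of $(I-P)w(\pi_t)$, so it converges whenever $\pi_t$ does. It therefore suffices to study (2).

### B.1 Case (a)

This is the argument of Gao and Pavel. Fix a fixed point $\bar y$ of $F$, put $\bar\pi=\sigma(\bar y)$, and let
$$E(y)=\tfrac12\sum_{i,s}\log\sum_a\exp\big(2y^i(s,a)\big)-\langle\bar\pi,y\rangle .$$
By Lemma 2,
$$\dot E=\langle\pi-\bar\pi,w(\pi)-w(\bar\pi)\rangle-\langle\pi-\bar\pi,y-\bar y\rangle\le-(1-\mu)\|\pi-\bar\pi\|^2 .$$
This is negative for $y\ne\bar y$. So the fixed point is unique, and Lemma 3 applies.

### B.2 Case (b)

Put
$$q=\frac{L_2}{L_1}\le\frac12,\qquad c=\frac q{1-q}\le1,\qquad\theta=L_1L_2<1 .$$
Split vectors along $e$ and $e^\perp$, writing $y=(m,z)$, $F=(F_1,F_\perp)$ and $v=F(y)-y=(v_1,v_\perp)$. Multiply the inequality of Definition 1 by $L_1L_2$ and use Lemma 2. For any two scores this gives
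$$q(\Delta F_1)^2+q^{-1}\|\Delta F_\perp\|^2\le\theta\big((\Delta m)^2+\|\Delta z\|^2\big).\tag{3}$$

*Step 1: a curve of partial equilibria.* Define the scalar coordinate
$$p(y)=m-c\,v_1=\frac{m-qF_1(y)}{1-q}.$$
For $\xi\in\mathbb R$, the conditions $p(y)=\xi$ and $v_\perp(y)=0$ say exactly that $y$ is a fixed point of
$$y\mapsto\big((1-q)\xi+qF_1(y),\ F_\perp(y)\big).$$
Multiplying (3) by $q$ shows that this map is a contraction with constant $\sqrt{q\theta}$. It has a unique fixed point $y^*(\xi)$, which is analytic in $\xi$ by the implicit function theorem. Set
$$\varphi(\xi)=v_1(y^*(\xi))=(1-q)\big(F_1(y^*(\xi))-\xi\big).\tag{4}$$

The function $\varphi$ is analytic, and it is nonzero for large $|\xi|$ because $F$ is bounded. So it has finitely many zeros. Every fixed point $y$ of $F$ satisfies $y=y^*(p(y))$ and $\varphi(p(y))=0$. Hence $F$ has finitely many fixed points.

*Step 2: comparison with the curve.* We claim that, for every $y$,
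$$\big(v_1-\varphi(p)\big)^2\le q^{-1}\|v_\perp\|^2.\tag{5}$$
Apply (3) to $y$ and $y^*(p(y))$, replacing $\theta$ by $1$. Since $\Delta p=0$, we have $\Delta m=c\Delta v_1$ and $\Delta F_1=(1+c)\Delta v_1$. Therefore
$$\big[q(1+c)^2-c^2\big](\Delta v_1)^2\le\|\Delta z\|^2-q^{-1}\|\Delta z+\Delta v_\perp\|^2\le\frac{\|\Delta v_\perp\|^2}{1-q}.$$
The last step uses $\|a-b\|^2\le\|a\|^2/q+\|b\|^2/(1-q)$. The bracket on the left equals $q/(1-q)$. Since $\Delta v_1=v_1-\varphi(p)$ and $\Delta v_\perp=v_\perp$, this proves (5).

*Step 3: an estimate along the trajectory.* Along a solution of (2), $\dot y=v$ and $\frac d{dt}F(y)=v+\dot v$. Apply (3) at times $t$ and $t+h$, divide by $h^2$, and let $h\to0$:
$$q(v_1+\dot v_1)^2+q^{-1}\|v_\perp+\dot v_\perp\|^2\le\theta\|v\|^2 .$$
Expanding and dropping the nonnegative term $q^{-1}\|\dot v_\perp\|^2$ gives
$$\frac d{dt}\Big(qv_1^2+q^{-1}\|v_\perp\|^2\Big)\le(1-q)\Big(v_1^2-q^{-1}\|v_\perp\|^2\Big)-q\dot v_1^2-(1-\theta)\|v\|^2.\tag{6}$$

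*Step 4: the Lyapunov function.* We have $\dot p=v_1-c\dot v_1$. Writing $\varphi$ for $\varphi(p)$, use the identity
$$2\varphi\dot p=v_1^2-(v_1-\dot p)^2-(v_1-\varphi)^2+(v_1-\dot p-\varphi)^2 .$$
Together with (5), it gives
$$2\varphi\dot p\ge v_1^2-q^{-1}\|v_\perp\|^2-c^2\dot v_1^2.\tag{7}$$
Define
$$E(y)=qv_1^2+q^{-1}\|v_\perp\|^2-2(1-q)\int_0^{p(y)}\varphi(\xi)\,d\xi .$$
Subtract $(1-q)$ times (7) from (6). Since $(1-q)c^2=qc$ and $c\le1$,
$$\dot E\le-q(1-c)\dot v_1^2-(1-\theta)\|v\|^2\le-(1-\theta)\|v\|^2.\tag{8}$$
Lemma 3 now gives convergence.

*Step 5: the integral bound.* The solution stays in the ball $\|y\|\le W$, where $\|v\|\le2W$. The first two terms of $E$ therefore sum to a number in $[0,4W^2/q]$.

On this ball $|p|\le(1+q)W/(1-q)$, and (4) gives $|\varphi|\le2W$ on that interval. So the last term of $E$ varies by at most $8(1+q)W^2\le6W^2/q$. Integrating (8) yields
$$\int_0^\infty\|v\|^2dt\le\frac{10W^2}{q(1-\theta)} .$$
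Since $v=P(w(\pi)-\epsilon\log\pi)$, undoing the normalization gives part 3.

### B.3 Case (c)

Put $\Gamma=\exp(R)$, so that $L\le\Gamma L<1/3$. Lift (2) to $(m,z)\in\mathbb R\times\mathcal T$ by setting $y=me+z$, $\pi=\sigma(y)$, $M=\langle e,\pi\rangle$ and
$$\dot m=\Phi'(M)-m,\qquad\dot z=b:=g(\pi)-z.\tag{9}$$
Here $z$ need not be orthogonal to $e$. Every solution of (2) arises from (9) with $m_0=0$ and $z_0=y_0$. System (9) has the form required by Lemma 3.

*Step 1: the reference curve.* For each $m$, the map $z\mapsto g(\sigma(me+z))$ is an $L$-contraction. Let $z^*(m)$ be its fixed point, and put
$$M^*(m)=\langle e,\sigma(me+z^*(m))\rangle .$$
Both are analytic in $m$. Rest points of (9) correspond to solutions of $m=\Phi'(M^*(m))$. The right side is bounded and analytic, so there are finitely many. Each fixed point of $F$ lifts to the rest point $(\Phi'(M),g(\pi))$, so $F$ also has finitely many fixed points. The contraction property further gives
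$$\|z-z^*(m)\|\le\frac{\|b\|}{1-L} .$$

*Step 2: comparison with the curve.* Consider a solution that is bounded on all of $\mathbb R$. Then $z_t=\int_0^\infty\exp(-\tau)g(\pi_{t-\tau})\,d\tau$ lies in the convex hull of $g(\Pi)$, and so does $z^*(m)$. Hence $\operatorname{sp}(z-z^*(m))\le R$.

Write $|x|_H^2=\langle x,H(y)x\rangle$ and $\kappa=\Gamma/(1-L)$. On the segment from $y$ to $me+z^*(m)$, Lemma 2 bounds $D\sigma$ above by both $\Gamma^2H(y)$ and $I$. Integrating along the segment and using Cauchy–Schwarz gives
$$|M-M^*(m)|\le\Gamma|e|_H\|z-z^*(m)\|\le\kappa|e|_H\|b\|.\tag{10}$$

*Step 3: the Lyapunov function.* Let $X=|\dot y|_H$. From $\dot me=\dot y-b$ and $\dot\pi=H\dot y$ we obtain
$$\dot m\dot M\ge X^2-\|b\|X,\qquad|\dot m|\,|e|_H\le X+\|b\|,\qquad\|\dot\pi\|\le X .$$
Define $E_0=mM-\Phi(M)-\int_0^mM^*(\xi)\,d\xi$. By (9) and (10),
$$\dot E_0=-\dot m\dot M+\big(M-M^*(m)\big)\dot m\le-X^2+(1+\kappa)\|b\|X+\kappa\|b\|^2 .$$
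Also $\dot b=Dg(\pi)\dot\pi-b$, so
$$\frac d{dt}\|b\|^2\le2L\|b\|X-2\|b\|^2\le L^2X^2-\|b\|^2 .$$

Put $\beta_0=\kappa+(1+\kappa)/(2L)$. Using $\|b\|X\le\frac12(LX^2+\|b\|^2/L)$, we find that for $\beta>\beta_0$,
$$\frac d{dt}\big(E_0+\beta\|b\|^2\big)\le-\big[1-L-\kappa L(1+L)-(\beta-\beta_0)L^2\big]X^2-(\beta-\beta_0)\|b\|^2 .$$
Since $\Gamma L(1+L)<4/9<(1-L)^2$, we have $\kappa L(1+L)<1-L$. The bracket is thus positive for $\beta$ close to $\beta_0$. The derivative is then negative unless $\dot y=b=0$, which happens only at rest points. Lemma 3 gives convergence.

This proves part 1 in all three cases. Part 2 follows from Proposition 1. Under (a), hypomonotonicity for profiles that differ only in player $i$ shows that $u^i-\frac\mu2\|\pi^i\|^2$ is concave in $\pi^i$. The required concavity follows because $\epsilon>\mu/2$. ∎

## Appendix C: Proof of Theorem 2

In our normalization, $L_1L_2>1$. Define
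$$B(\psi)=\begin{pmatrix}L_1\cos\psi&-L_1\sin\psi\\L_2\sin\psi&L_2\cos\psi\end{pmatrix}.$$
Its singular values are $L_1$ and $L_2$ for every $\psi$.

*The game.* Take one state, actions $\pm1$, and two groups of $N\ge1+L_1/L_2$ players each. For player $i$ in group $k$, with $k'$ the other group, let
$$D_i(a)=\frac{B_{kk}}{N-1}\sum_{j\in k,\ j\ne i}a^j+\frac{B_{kk'}}N\sum_{j\in k'}a^j .$$
Give player $i$ the reward $(1-\gamma)a^iD_i(a)/2$. Payoffs are then linear in each player's own policy.

Let $x_i$ be player $i$'s mean action. In the orthonormal coordinates $x_i/\sqrt2$, the map $Pw$ is the linear map $D$. It acts as $B$ on vectors that are constant within each group. It acts as $-B_{kk}/(N-1)$ on zero-sum vectors supported in group $k$. These subspaces are orthogonal, and $|B_{kk}|/(N-1)\le L_2$. By Proposition 2, the game is $(L_1,L_2)$-Lipschitz.

*The cycle.* The score differences $d_i=y^i(+1)-y^i(-1)$ satisfy $x_i=\tanh d_i$ and $\dot d_i=D_i(x)-d_i$. On the invariant plane where $d$ is constant within each group, this reads
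$$\dot d=-d+B(\psi)\tanh d,\qquad d\in\mathbb R^2.\tag{11}$$
Because $L_1+L_2>2$, there is $\psi_0\in(0,\pi/2)$ with $(L_1+L_2)\cos\psi_0=2$. At $\psi_0$, the linearization at the origin has trace zero and determinant $L_1L_2-1>0$. Its trace has negative derivative in $\psi$. So a complex pair of eigenvalues crosses the imaginary axis transversally.

System (11) has no quadratic terms. In this case the first Lyapunov coefficient is a positive multiple of the Laplacian of the divergence at the origin, computed in linear coordinates in which the linear part is a rotation (Guckenheimer and Holmes 1983, formula (3.4.11)). The divergence is
$$-2+\cos\psi_0\,\big(L_1\operatorname{sech}^2d_1+L_2\operatorname{sech}^2d_2\big).$$
It has a nondegenerate maximum at the origin, so its Laplacian is negative in all linear coordinates. The Hopf theorem (ibid., Theorem 3.4.2) now gives a hyperbolic attracting cycle of (11) for $\psi$ slightly below $\psi_0$.

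For two players $i,j$ in the same group $k$,
$$\frac d{dt}(d_i-d_j)=-(d_i-d_j)-\frac{B_{kk}}{N-1}(\tanh d_i-\tanh d_j).$$
Since $B_{kk}>0$, these differences decay exponentially. The row means of the scores obey stable linear equations driven by the policies. The cycle is therefore asymptotically stable for the full dynamics. ∎

## Appendix D: Proof of Theorem 3

Let $\xi_l=\hat w_l-w(\pi_l)$. In cases (a) and (b), $Py_l$ follows the recursion of Lemma 3 for (2), with noise $P\xi_l$.

In case (c), write $Py_l=m_le+z_l$, where $m_0=0$ and
$$m_{l+1}=m_l+\alpha_l\big(\Phi'(\langle e,\pi_l\rangle)-m_l\big),\qquad z_{l+1}=z_l+\alpha_l\big(g(\pi_l)-z_l+P\xi_l\big).$$
This is the recursion of Lemma 3 for (9).

Appendix B verifies the hypotheses of the lemma in each case. Hence $Py_l$ converges almost surely to a fixed point of $F$, and $\pi_l$ converges to the corresponding policy $\bar\pi$. Finally, apply identity (1) to $(I-P)y_l$, with $(I-P)w(\pi_l)$ in place of $N(x_l)$. Since $\sum\alpha_l=\infty$, it gives $(I-P)y_l\to(I-P)w(\bar\pi)$. Thus $y_l\to w(\bar\pi)$, which is a fixed point of CTLD. ∎
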